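# The expressive power of polynomial hybrid automata with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The automata-theoretic approach to model checking hybrid systems needs an automaton for the negated specification. We ask when such an automaton exists, for Büchi hybrid automata with polynomial constraints, initial conditions, hidden variables, and continuously differentiable trajectories of positive duration. Consider a property that depends only on actions, timing, and the truth values of finitely many constraints. We prove that it is recognizable if and only if it is analytic in the sense of descriptive set theory, and that one location suffices. Hence every formula of Signal Temporal Logic, punctual intervals included, has an exact automaton over time-divergent, finitely variable traces. Without finite variability, even a formula with no time bounds may have none. For properties that depend on the values of the variables we prove a pumping lemma. It shows that an exact delay is not recognizable, although every analytic property is recognizable up to any positive tolerance. We also characterize the single real-valued signals that an automaton can define.

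## 1 Introduction

*Hybrid automata* [2] describe systems in which continuous evolution alternates with discrete actions. They can also describe requirements. If the violations of a requirement are accepted by an automaton, then *model checking* amounts to testing a product of two automata for emptiness. The scope of this method depends on which properties have an automaton. For finite automata the answer is Büchi's theorem. We know of no counterpart for hybrid automata.

Bresolin developed the method for the temporal logic HyLTL [7]. In [8] he observed that a location can impose a flow constraint but cannot impose its failure. He therefore restricted the translation to the positive fragment, and recovered negation through an auxiliary action that is erased from the accepted traces. This raises a general question: what can be recognized once an automaton may use auxiliary symbols?

The results we are aware of concern particular logics or restricted automata. Metric temporal logic translates into timed automata when punctual intervals are forbidden and signals are finitely variable [3]. Translations of Signal Temporal Logic (STL) [11] into hybrid automata are studied in [19], and limitations of linear hybrid automata in [20]. In discrete time, nondeterministic Turing machines accept exactly the effectively analytic sets of infinite words [16]. That argument does not carry over directly. A single trajectory may cross a threshold infinitely often, at arbitrary real times, and the automaton has to check all these times exactly with finitely many variables.

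In this paper we answer the question for automata with polynomial constraints, hidden variables and $C^1$ trajectories, and for *observational* properties. These are the properties that see the continuous state only through finitely many constraints, as all formulas of HyLTL and STL do. An observational property is recognizable exactly when it is analytic (Theorem 1). This gives automata for full STL over finitely variable traces, while a simple formula has no automaton over arbitrary traces (Theorem 2). For other properties there is a second obstruction: every accepted trace can be altered locally so that it solves a fixed algebraic differential equation on some interval (Theorem 3). Thus an automaton can delay a Boolean signal exactly, but not a real one. The same obstruction determines which single signals are definable (Theorem 4), in analogy with Shannon's theorem on the differential analyzer [15].

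We borrow several ideas. The use of Diophantine equations and oscillators inside differential equations goes back to [1, 9]. Gluing flat solutions is due to Rubel [14], and infinite computations in finite time appear in [4, 6]. Sussmann proved that controls can be taken real-analytic on a dense open set, for single-input affine systems [17] and for sub-Riemannian minimizers [18]. From his work we take the idea of adding adjoint variables to the state in order to reduce the freedom of the control.

## 2 Preliminaries

A *trajectory* over a finite set $X$ of variables is a $C^1$ function $\tau:[0,d]\to\mathbb R^X$ with *duration* $d>0$. A *flow constraint* is a Boolean combination of polynomial equations and inequalities over $X\cup\dot X$, with real coefficients. A trajectory *respects* it if it holds at every instant. *Jump constraints* are defined in the same way over $\tilde X\cup X$, where $\tilde X$ denotes the values before the jump, and *state constraints* are defined over $X$. A constraint is *basic* if it is a conjunction of equations and inequalities. For a polynomial $g$ over $X\cup\dot X$ we write $g[\tau]$ for the continuous function $t\mapsto g(\tau(t),\dot\tau(t))$.

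Our trajectories are more regular than those of [8], which may have duration zero and need only be differentiable almost everywhere. Some strengthening is needed for variables to store information, since under that definition $\dot y=0$ does not make $y$ constant.

We use standard descriptive set theory [10, 13]. A subset of a Polish space is *analytic* if it is the projection of a Borel set. In a recursively presented space, this is equivalent to being $\Sigma^1_1(\rho)$ for some oracle $\rho\in\mathbb N^{\mathbb N}$. We write $\Sigma^1_1$ when no oracle is needed. The class $\Sigma^1_1(\rho)$ contains the sets arithmetical in $\rho$ and is effectively closed under intersection and projection. For every $\Sigma^1_1(\rho)$ set $\mathcal S\subseteq\mathbb N^{\mathbb N}$ one can find a computable set $\Theta$ such that

$$S\in\mathcal S\iff\exists W\in\mathbb N^{\mathbb N}\ \forall n\ \ (S|n,\,W|n,\,\rho|n)\in\Theta, \tag{1}$$

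where $S|n$ is the prefix of length $n$.

We also use the Davis–Putnam–Robinson–Matiyasevich theorem [12]. Every computably enumerable set of integer tuples is the projection of the set of integer zeros of an integer polynomial, and this polynomial can be computed.

## 3 Properties of hybrid traces

Fix a finite set $A\subset\mathbb N$ of actions. A *hybrid trace* is an infinite sequence $\alpha=\tau_1a_1\tau_2a_2\ldots$ of trajectories and actions, and a *property* is a set of traces. By rescaling every trajectory to $[0,1]$, we identify the set of traces with the recursively presented Polish space
$$\big(\mathbb R_{>0}\times C^1([0,1],\mathbb R^X)\times A\big)^{\mathbb N}.$$

**Definition 1.** Let $G=(g_1,\dots,g_m)$, with $m\ge1$, be polynomials over $X\cup\dot X$. Two traces are *$G$-equivalent* if they have the same actions and durations, and every $g_j$ has the same sign in both at every instant of every trajectory. A property is *observational* if, for some $G$, it is a union of $G$-equivalence classes.

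HyLTL [7, 8] is LTL interpreted on the positions of a trace. Its atoms are actions and flow constraints, and a flow constraint holds at position $i$ when $\tau_i$ respects it. Its formulas define observational properties.

STL is interpreted on instants. A trace is *divergent* if its durations have infinite sum. It then defines a signal on $[0,\infty)$, obtained by concatenating its trajectories without their right endpoints. Formulas are given by
$$\varphi::=f\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathbf U_I\,\varphi .$$
Here $f$ is a flow constraint with rational coefficients, evaluated at the current instant. The interval $I\subseteq(0,\infty)$ has rational or infinite endpoints and may be a single point. The formula $\varphi\,\mathbf U_I\,\psi$ holds at $t$ if $\psi$ holds at some $t'\in t+I$ and $\varphi$ holds on $(t,t')$. We omit $I$ when it is $(0,\infty)$, and put $\mathbf G\varphi=\neg(\top\,\mathbf U\,\neg\varphi)$.

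A *model* of $\varphi$ is a divergent trace on which $\varphi$ holds at time $0$. It is *finitely variable* if every atom of $\varphi$ changes its truth value finitely often in each bounded interval. The models of $\varphi$ form an observational property, and so do its finitely variable models.

## 4 Hybrid automata

We extend the automata of [8] with hidden variables and with initial conditions on the variables.

**Definition 2.** A *hybrid automaton* $\mathcal H$ has finitely many locations, some of them final, a set $X$ of visible variables and a finite set $H$ of hidden ones. Each location carries a flow constraint and an initial state constraint over $X\cup H$. Each of its finitely many edges carries an action and a jump constraint.

A *run* is a trace $\tau_1a_1\tau_2a_2\ldots$ over $X\cup H$, together with locations $\ell_1\ell_2\ldots$, such that:

- $\tau_1(0)$ satisfies the initial constraint of $\ell_1$;
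- every $\tau_i$ respects the flow constraint of $\ell_i$;
- the last state of $\tau_i$ and the first state of $\tau_{i+1}$ satisfy the jump constraint of an edge from $\ell_i$ to $\ell_{i+1}$ labelled $a_i$.

A trace over $X$ is *accepted* if it is the restriction of a run that visits final locations infinitely often. The set of accepted traces is the property *recognized* by $\mathcal H$.

The upper bound on expressive power is easy.

**Lemma 1.** *Every recognizable property is analytic. If the automaton has rational coefficients, the property is $\Sigma^1_1$, uniformly in the automaton.*

*Proof.* The points that violate a constraint form a semialgebraic set, and hence an effective countable union of compact semialgebraic sets. The trajectories for which $(\tau,\dot\tau)$ avoids one such compact set form an effectively open set. So the set of accepting runs is arithmetical in the coefficients, and the property is its projection. ∎

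The lemma still holds if an auxiliary action may split each trajectory into finitely many pieces, because the splitting points can be projected away too.

## 5 From analytic properties to automata

We prove the converse of Lemma 1 for observational properties in three steps.

- *A.* A single flow is enabled to perform infinitely many tests, and to add up the weights of the tests it performs.
- *B.* The total weight is used as a checksum. It forces the flow to perform all the tests listed in a real number guessed at the start.
- *C.* The observations of a trace are determined by such a list of tests.

### 5.1 Infinitely many tests in one flow

Let $V$ be a set of variables that includes a clock $t$. In this subsection we consider only trajectories on which $t$ equals the elapsed time. Let $g$ be a tuple of polynomials over $V\cup\dot V$.

A *test* consists of rationals $0\le b<c$, a rational *weight* $w>0$, and a product $B$ of closed rational intervals. A trajectory $\tau$ of duration $d$ *passes* it if $c\le d$ and $g[\tau]$ maps $[b,c]$ into $B$. A family of tests is *disjoint* if its intervals $(b,c)$ are pairwise disjoint.

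With a test we associate $q(t)=(t-b)(c-t)$ and the smooth function $\chi$ that equals $e^{-1/q}$ on $(b,c)$ and $0$ elsewhere. A sequence of tests is *light* if $w_n\le4^{-n}\int\chi_n$ for every $n$.

**Lemma 2.** *From a computably enumerable set $R$ of tests one can build a basic flow constraint $\Psi$, over $V$ and new variables that include $\lambda$ and $s$, with the following properties. Call an extension of $\tau$ to the new variables* proper *if it respects $\Psi$ and $\lambda(0)=\lambda(d)=s(0)=0$.*

1. *For every proper extension, $s(d)$ is at most the total weight of some disjoint family of tests from $R$ that $\tau$ passes.*
2. *If $\tau$ passes a disjoint light sequence of tests from $R$, then some proper extension has $s(d)=\sum_n w_n$.*

*If $g$ has rational coefficients, so does $\Psi$.*

*Proof.* Represent a test by integers $k_0\ge1,k_1,\dots,k_p$ such that the quotients $k_\nu/k_0$ are $b,c,w$ and the endpoints of $B$. Choose an integer polynomial $P(k_0,\dots,k_{N-1})$ whose integer zeros project onto the representations of the tests in $R$.

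We first write a system in a tuple $v$ of *inner variables*. It contains $k_0,\dots,k_N$, $b,c,w$, the endpoints of $B$, and $\omega,\gamma$, all with derivative $0$. It also contains $\sigma$, and $\xi_\nu,\eta_\nu$ for $0\le\nu\le N$. The other constraints are

$$P(k)=0,\qquad k_N=1,\qquad k_0\cdot(b,c,w,B)=(k_1,\dots,k_p),\qquad 3\le\omega(c-b)\le4, \tag{2}$$
$$b\le t\le c,\qquad q^2\dot\lambda=(b+c-2t)\lambda, \tag{3}$$
$$\dot\xi_\nu=-k_\nu\omega\eta_\nu,\qquad\dot\eta_\nu=k_\nu\omega\xi_\nu,\qquad\xi_\nu^2+\eta_\nu^2=1,\qquad\eta_\nu^2\le\gamma q, \tag{4}$$
$$g\in B,\qquad\dot\sigma=\dot s,\qquad0\le\sigma\le w. \tag{5}$$

The new variables of $\Psi$ are $\lambda,s,Y_1,Y_2$ and a tuple $Z$ that stands for $\lambda v$. In every inner constraint, substitute $Z/\lambda$ for $v$ and $(\lambda\dot Z-\dot\lambda Z)/\lambda^2$ for $\dot v$. Then multiply by a power of $\lambda$ so large that both sides become polynomials divisible by $\lambda$. The result is equivalent to the inner constraint when $\lambda>0$, and it is true when $\lambda=0$. Let $\Psi$ consist of these constraints and

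$$\lambda=Y_1^2+Y_2^2,\qquad0\le\dot s\le\dot Y_1^2+\dot Y_2^2. \tag{6}$$

*Property 1.* Let $I$ be a component of the open set $\{\lambda>0\}$. On $I$ the function $v=Z/\lambda$ satisfies the inner system. By (3) we have $I\subseteq(b,c)$ and $\lambda=Ce^{-1/q}$ for some $C>0$. Since $\lambda$ vanishes at both ends of $I$, it follows that $I=(b,c)$.

By (4), $\eta_\nu$ is a sinusoid of amplitude $1$ and angular frequency $k_\nu\omega$ that tends to $0$ at $b$ and at $c$. Hence $k_\nu\omega(c-b)\in\pi\mathbb Z$. For $\nu=N$, this and (2) give $\omega(c-b)=\pi$. So all $k_\nu$ are integers, and $(b,c,w,B)$ is a test in $R$. By (5), $\tau$ passes this test and $s$ grows by at most $w$ on $I$.

On the set $\{\lambda=0\}$ we have $Y=0$. Thus $\dot Y=0$ and $\dot s=0$ at all its non-isolated points, that is, at all but countably many of its points. Summing over the components gives the claim.

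*Property 2.* For the $n$-th test choose an integer zero of $P$ that represents it, and put $\kappa_n=w_n/\int\chi_n\le4^{-n}$. Define $v$ on $[b,c]$ by $k_N=1$ and
$$\omega=\frac{\pi}{c-b},\qquad \xi_\nu=\cos k_\nu\omega(t-b),\qquad \eta_\nu=\sin k_\nu\omega(t-b),$$
$$\gamma=\omega^2\max_\nu k_\nu^2,\qquad \sigma=\kappa_n\int_b^t\chi_n .$$
Both $|k_\nu|\omega(t-b)$ and $|k_\nu|\omega(c-t)$ bound $|\eta_\nu|$, so (4) holds. For $\varepsilon_n>0$ and $K_n=\sqrt{\kappa_n/\varepsilon_n}$, put
$$\lambda=\varepsilon_n\chi_n,\qquad Z=\lambda v,\qquad Y=\sqrt\lambda\,(\cos K_nt,\ \sin K_nt),\qquad\dot s=\kappa_n\chi_n .$$
These functions are smooth when extended by $0$. They satisfy $\Psi$, because
$$|\dot Y|^2=\varepsilon_n\big((\sqrt{\chi_n})'\big)^2+\kappa_n\chi_n .$$

The function $v$ does not depend on $\varepsilon_n$. We can therefore choose $\varepsilon_n$ so small that $\lambda$, $Z$ and $Y$ have $C^1$ norm at most $2^{1-n}$. The sums over $n$ then converge in $C^1$, and the sum defining $\dot s$ converges uniformly. At each instant at most one summand has a nonzero value or derivative, so the sums respect $\Psi$. Finally, $s(d)=\sum_nw_n$. ∎

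### 5.2 From tests to scripts

The flow of Lemma 2 is free to skip tests. Their intervals may be densely ordered, so we cannot prevent this by making each test start the next one. We use the weights instead.

Fix $G=(g_1,\dots,g_m)$. A *box* is a tuple of rationals $(b,c,e,l,h)$ with $0\le b<c\le e$ and $l\le h$. A continuous function $f:[0,d]\to\mathbb R$ *fits* it if $c\le d\le e$ and $l\le f\le h$ on $[b,c]$. A *tube* is an infinite sequence of boxes whose intervals $(b,c)$ are pairwise disjoint.

A *script* $S$ gives, for every $i\ge1$, an action $a_i$ and tubes $T_{i1},\dots,T_{im}$. A pair $(\tau,a)$ *follows $S$ at $i$* if $a=a_i$ and each $g_j[\tau]$ fits all the boxes of $T_{ij}$. A trace follows $S$ if it does so at every position. We code scripts computably as elements of $\mathbb N^{\mathbb N}$.

**Lemma 3.** *Let $\mathcal S$ be a $\Sigma^1_1(\rho)$ set of scripts. There are a basic flow constraint $\mathrm{Dyn}$, basic state constraints $\mathrm{Start}$ and $\mathrm{End}$, and a partial map $r\mapsto S_r$ from $\mathbb R$ to $\mathcal S$, with the following properties. The constraints use additional variables, among them $r,\iota,o$, which $\mathrm{Dyn}$ keeps constant. Say that $(\tau,a)$ is* admitted at $(r,i)$ *if some extension of $\tau$ with this value of $r$, with $\iota=i$ and with $o=a$ respects $\mathrm{Dyn}$ and leads from $\mathrm{Start}$ to $\mathrm{End}$.*

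1. *If $(\tau,a)$ is admitted at $(r,i)$, then $S_r$ is defined and $(\tau,a)$ follows $S_r$ at $i$.*
2. *For every $S\in\mathcal S$ there is an $r$ such that, for all $i$, every pair that follows $S$ at $i$ is admitted at $(r,i)$.*

*If $\mathcal S$ is $\Sigma^1_1$ and $G$ has rational coefficients, the constraints have rational coefficients and can be computed.*

*Proof.* Take $\Theta$ as in (1). A *certificate* is a triple $(S,W,w)$, where $w=(w_{ijn})$ is a family of positive rationals. We code it as a single sequence $z\in\mathbb N^{\mathbb N}$, entry by entry. It is *valid* if $(S|n,W|n,\rho|n)\in\Theta$ for all $n$.

Fix a computable family of nondegenerate closed rational intervals $J_u$, indexed by finite sequences $u$ of natural numbers, such that $J_{u0},J_{u1},\dots$ are pairwise disjoint subsets of $J_u$. A real number *names* $z$ if it lies in every $J_{z|n}$. Every sequence has a name, and every real names at most one sequence. If $r$ names a valid certificate, let $S_r$ be its script. Let $\hat\rho$ be a name of $\rho$.

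We use a clock $t$ and variables $r,\iota,o,D,M_1,\dots,M_m$. For each $j$ we define a computably enumerable set $R_j$ of tests on the tuple $(g_j,D,\iota,o,r,\hat\rho,M_j)$. Consider $i\ge1$, $n\ge0$, and finite sequences $u,u'$ of a common length at least $n$, such that:

- $u$, read as a prefix of a certificate, satisfies the conditions for validity up to its length, with $u'$ in place of the prefix of $\rho$;
- $u$ is long enough to determine $a_i$, the $n$-th box $(b,c,e,l,h)$ of $T_{ij}$, and $w_{ij0},\dots,w_{ij,n+1}$.

For each such choice, $R_j$ contains the test with interval $[b,c]$, weight $w_{ijn}$, and bounds
$$l\le g_j\le h,\qquad c\le D\le e,\qquad\iota=i,\qquad o=a_i,$$
$$r\in J_u,\qquad\hat\rho\in J_{u'},\qquad\sum_{\nu\le n+1}w_{ij\nu}\le M_j\le1 .$$

Apply Lemma 2 to each $R_j$, with separate new variables, to obtain $\Psi_j$. The three constraints are as follows.

- $\mathrm{Dyn}$ requires all $\Psi_j$, $\dot t=1$, $M_j>0$, and that $r,\iota,o,D,M_j$ have derivative $0$.
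- $\mathrm{Start}$ requires $t=\lambda_j=s_j=0$ for all $j$.
- $\mathrm{End}$ requires $t=D$, $\lambda_j=0$ and $s_j=M_j$ for all $j$.

*Property 1.* Fix $j$. By Lemma 2, the extension passes a disjoint family of tests from $R_j$ of total weight at least $M_j>0$. For each of these tests choose data $(n,u,u')$ that produce it. All the $u'$ are prefixes of $\rho$. All the $u$ are comparable in the prefix order, since $r\in J_u$. Two tests with the same $n$ would then have the same interval, so the values of $n$ are distinct. They form a nonempty set $F$, and
$$\sum_{\nu\le n+1}w_{ij\nu}\ \le\ M_j\ \le\ \sum_{\nu\in F}w_{ij\nu}\qquad\text{for every }n\in F. \tag{7}$$

The weights are positive, so (7) shows that $F$ has no largest element. The prefixes $u$ therefore have unbounded length, and $r$ names a valid certificate. Letting $n\to\infty$ in (7) now gives $F=\mathbb N$. Thus $g_j[\tau]$ fits every box of $T_{ij}$, and $a=a_i$. The certificate depends only on $r$, so it is the same for all $j$.

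*Property 2.* Extend $S$ to a valid certificate whose weights, for each $i$ and $j$, are light for the intervals of $T_{ij}$ and have sum at most $1$. Let $r$ name this certificate. Given a pair that follows $S$ at $i$, let $D$ be its duration and $M_j=\sum_nw_{ijn}$. For every $n$, long enough prefixes of the certificate and of $\rho$ give a test in $R_j$ that is passed. The second part of Lemma 2 provides the extension.

When there is no oracle we omit $u'$ and $\hat\rho$, which proves the last assertion. ∎

A single location can now follow a whole script.

**Lemma 4.** *For every analytic set $\mathcal S$ of scripts, the traces that follow some script in $\mathcal S$ are recognized by an automaton with one location and basic constraints. The last assertion of Lemma 3 also applies to this automaton.*

*Proof.* The location is final. Its flow constraint is $\mathrm{Dyn}$ and its initial constraint is $\mathrm{Start}\wedge\iota=1$. The edge labelled $a$ requires $\mathrm{End}\wedge o=a$ before the jump, $\mathrm{Start}$ after it, and $r=\tilde r\wedge\iota=\tilde\iota+1$. All variables outside $X$ are hidden. A trace is accepted exactly when, for some $r$, each $(\tau_i,a_i)$ is admitted at $(r,i)$. The claim follows from Lemma 3. ∎

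### 5.3 From scripts to observational properties

It remains to show that a script can determine the signs of a trace at every instant.

**Theorem 1.** *For an observational property $L$, the following are equivalent:*

1. *$L$ is recognizable;*
2. *$L$ is analytic;*
3. *$L$ is recognized by an automaton with one location and basic constraints.*

*Suppose that the polynomials $G$ of Definition 1 have rational coefficients. Then $L$ is recognized by an automaton with rational coefficients if and only if it is $\Sigma^1_1$, and the automaton can be computed from $G$ and a $\Sigma^1_1$ definition of $L$.*

*Proof.* By Lemma 1, it suffices to prove that (2) implies (3), effectively. Let $\beta=\tau_1a_1\tau_2a_2\ldots$ have durations $d_i$. Say that a script *describes* $\beta$ if it has the same actions and, for all $i$ and $j$, writing $f=g_j[\tau_i]$:

- (a) the intervals $[b,c]$ of $T_{ij}$ lie in $[0,d_i]$ and their union is dense in it, and the infimum of the bounds $e$ is $d_i$;
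- (b) for every box of $T_{ij}$, we have $|y-f(t)|\le|f(t)|/2$ for all $(t,y)\in[b,c]\times[l,h]$.

This relation is arithmetical in the coefficients of $G$. Hence the set $\mathcal S$ of scripts that describe some $\beta\in L$ is analytic, and it is $\Sigma^1_1$ in the rational case. By Lemma 4, it suffices to show that the traces following a script in $\mathcal S$ are exactly those of $L$.

Suppose $\alpha=\tau_1'a_1\tau_2'a_2\ldots$ follows a script that describes $\beta\in L$. By (a), the durations of $\alpha$ and $\beta$ agree. By (b), the inequality $|g_j[\tau_i']-f|\le|f|/2$ holds on a dense set, and by continuity it holds everywhere. So $g_j[\tau'_i]$ and $f$ always have the same sign. Thus $\alpha$ is $G$-equivalent to $\beta$, and $\alpha\in L$.

Conversely, let $\beta\in L$, and fix $i$ and $j$. Call a rational interval $[b,c]$ *good* if some rational interval $[l,h]$ contains $f([b,c])$ and satisfies (b). Every open subinterval of $[0,d_i]$ contains a good interval. If $f$ vanishes on it, take $l=h=0$. Otherwise take a small rectangle around a point of the graph where $f\ne0$.

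Rational subintervals of good intervals are good. We can therefore choose infinitely many good intervals with disjoint interiors and dense union. With rational bounds $e$ decreasing to $d_i$, they form a tube. The resulting script describes $\beta$, and $\beta$ follows it. ∎

## 6 The construction at work

By Suslin's theorem, a set is Borel exactly when it and its complement are analytic [10]. This settles complementation.

**Corollary 1.** *An observational property and its complement are both recognizable if and only if the property is Borel.*

The next application needs no bound on the number of changes per time unit. It covers, for instance, the formula $\mathbf G\big(x>0\leftrightarrow\top\,\mathbf U_{[1,1]}\,y>0\big)$, which describes an exact Boolean delay.

**Corollary 2.** *From an STL formula one can compute a one-location automaton, with rational coefficients, that accepts exactly its finitely variable models.*

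*Proof.* We give a $\Sigma^1_1$ definition. By induction, the truth set of every subformula on a finitely variable trace is a locally finite union of intervals. For $\mathbf U_I$, the endpoints are among $0$, the endpoints for the arguments, and their shifts by the endpoints of $I$.

Require the trace to be divergent. Guess an unbounded sequence $0=t_0<t_1<\cdots$, and a truth value for every subformula on each $\{t_k\}$ and each $(t_k,t_{k+1})$. Require that the formula is marked true at $0$, that the atoms are marked correctly, and that the semantic clauses hold.

The condition on atoms is arithmetical, as in Lemma 1. In the clauses, time quantifiers may be restricted to the countable dense set $\{t_k+p:k\in\mathbb N,\ p\in\mathbb Q\}\cap[0,\infty)$, because it contains the endpoints of all the intervals involved. So the clauses are arithmetical too, and Theorem 1 applies. ∎

Properties that are not observational can be recognized approximately. For $\varepsilon>0$, let $L^\varepsilon$ be the set of traces $\alpha$ for which some $\beta\in L$ has the same actions and durations, and differs from $\alpha$ by less than $\varepsilon$ in every variable at every instant.

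**Corollary 3.** *If $L$ is analytic, then $L^\varepsilon$ is recognizable for every $\varepsilon>0$.*

*Proof.* Let $G$ list the variables. In the proof of Theorem 1, replace (b) by the condition that, for some rational $\delta_{ij}<\varepsilon$, we have $|y-f(t)|\le\delta_{ij}$ on all rectangles of $T_{ij}$. By density, a trace that follows such a script lies in $L^\varepsilon$. Conversely, let $\beta$ witness that $\alpha\in L^\varepsilon$. By compactness, their distance on the $i$-th trajectory is strictly below some rational $\delta_{ij}<\varepsilon$. Small rectangles around the graph of $\alpha$ then give the tubes. ∎

The reduction from model checking to reachability in [7, 8] searches for a run that returns to the same state. An accepting run need not do so, as a counter that grows at every jump shows. An exact reduction nevertheless exists, although it gives no practical algorithm.

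**Corollary 4.** *The following problem is $\Sigma^1_1$-complete: given basic constraints $\mathrm{Dyn},\mathrm{Start},\mathrm{End}$ with rational coefficients, does some trajectory of duration $1$ respect $\mathrm{Dyn}$ and lead from $\mathrm{Start}$ to $\mathrm{End}$? In particular, for rational coefficients, the question whether an automaton accepts a trace that violates a HyLTL formula reduces computably to this problem.*

*Proof.* Both problems are $\Sigma^1_1$, by the argument of Lemma 1. For hardness, let $S_0$ be a computable script that describes a trace with $x\equiv0$ and unit durations. Given a $\Sigma^1_1$ sentence, let $\mathcal S=\{S_0\}$ if it is true and $\mathcal S=\emptyset$ otherwise. This set is $\Sigma^1_1$, uniformly in the sentence. Apply Lemma 3 and add $\iota=1$ to $\mathrm{Start}$. ∎

## 7 The limits of hybrid automata

### 7.1 A formula without an automaton

Finite variability cannot be dropped from Corollary 2.

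**Theorem 2.** *Let $\varphi=\mathbf G\big((x\neq0)\,\mathbf U\,\top\big)$. The models of $\neg\varphi$ are recognizable. No automaton accepts, among the divergent traces, exactly the models of $\varphi$.*

*Proof.* The formula $\neg\varphi$ says that some strictly decreasing sequence of zeros of $x$ has a positive limit. This property is analytic and observational, so Theorem 1 applies.

Suppose there were an automaton for $\varphi$. Divergence is a Borel condition, so by Lemma 1 the set $L$ of models would be analytic. Put $(\alpha,t')\prec(\alpha,t)$ when $\alpha\in L$ and $t'<t$ are zeros of $x$ in $[1,2]$. This relation is analytic and well-founded. By the boundedness theorem [10, Theorem 31.1], every such relation has countable rank.

However, every countable ordinal embeds in a compact well-ordered set $K\subset[1,2]$. The set $K$ is the zero set of a smooth function on $[0,\infty)$, and cutting this function into trajectories gives a model of $\varphi$. So the rank exceeds every countable ordinal, a contradiction. ∎

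### 7.2 A pumping lemma

We now show that Theorem 1 does not extend to all properties. Say that a function $x$ *solves* a polynomial $Q$ on an open set if it is real-analytic there and $Q(x,x',x'',\dots)=0$.

Let $S\subseteq\mathbb R^n\times\mathbb R^n$ be semialgebraic. A *solution* of $S$ is a $C^1$ curve $z$ on a compact interval with $(z,\dot z)\in S$ throughout. All intervals below have positive length. A *variant* of $z$ is a solution on the same interval that agrees with $z$ near both endpoints.

A nonzero polynomial $Q$ *tames* $S$ if every solution has a variant whose first coordinate solves $Q$ on some open interval. A variant of a restriction of $z$ extends to a variant of $z$. We may therefore pass to subintervals freely.

We use cylindrical decomposition into Nash cells [5], where *Nash* means semialgebraic and real-analytic. Every semialgebraic set is a finite union of such cells. A cell $C\subseteq\mathbb R^n\times\mathbb R^n$ projects onto a cell $M\subseteq\mathbb R^n$, its *base*. Some coordinates $y$ of the state map $M$ Nash-diffeomorphically onto an open set. Together with some coordinates $u$ of the velocity, they do the same for $C$.

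Call $C$ *tangent* if it is contained in the tangent bundle $TM$, and call $\dim C-\dim M$ its *freedom*.

**Lemma 5.** *Every semialgebraic $S$ contains finitely many tangent cells such that each solution of $S$ is, on some subinterval, a solution of one of them.*

*Proof.* Cells are countable unions of closed sets. By Baire's theorem, a continuous curve in a finite union of cells therefore stays in one of them on some subinterval.

We use induction on the dimension of the projection of $S$ to the state space. Split this projection into cells $M$, and each $S\cap TM$ into cells $C$. On a subinterval, a solution stays in one $M$, and so it solves $S\cap TM$. On a smaller subinterval it solves one $C$. If the base of $C$ has the dimension of $M$, then it is open in $M$ and $C$ is tangent. Otherwise the inductive hypothesis applies to $C$. ∎

A tangent cell is a control system. We want to make its control constant for a short time and then repair the endpoint. The next proof shows that either this is possible, or the solution lifts to a cell of smaller freedom.

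**Lemma 6.** *Every semialgebraic $S$ is tamed by some polynomial.*

*Proof.* By Lemma 5, and by taking products of polynomials, it suffices to treat tangent cells. We use induction on the freedom $k$, for all $n$ at once.

Let $C$ be a tangent cell whose base has dimension $e$. In the coordinates $(y,u)$, its solutions correspond to the solutions of
$$\dot y=f(y,u),\qquad(y,u)\in W,$$
with $u$ continuous. Here $W\subseteq\mathbb R^{e+k}$ is open and $f$ is Nash. The first coordinate of the state is $x=h_0(y)$ for a Nash function $h_0$.

Put $h_{j+1}=\partial_yh_j\cdot f$. The image of $W$ under $(h_0,\dots,h_{e+k})$ is semialgebraic of dimension at most $e+k$, so a nonzero polynomial $Q_0$ vanishes on it. On every open interval where $u$ is constant, $x$ is real-analytic and $x^{(j)}=h_j(y,u)$, so $x$ solves $Q_0$. This settles the case $k=0$.

Let $k\ge1$. For $0\le\nu\le e$, add a $\nu\times e$ matrix $P$ to the state, and let $S_\nu$ be the semialgebraic system
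$$(z,\dot z)\in C,\qquad\dot P=-P\,\partial_yf,\qquad P\,\partial_uf=0. \tag{8}$$
Apply Lemma 5 to every $S_\nu$. The resulting cells have freedom at most $k$, because the state and $u$ determine the velocity. Let $Q$ be the product of $Q_0$ and of polynomials that tame those cells whose freedom is less than $k$. We show that $Q$ tames $C$.

Take a solution $z$ of $C$ on an interval $J$. For a subinterval $I$, let $\Lambda(I)$ be the space of row vector functions $p$ with $\dot p=-p\,\partial_yf$ and $p\,\partial_uf=0$ on $I$. Its dimension is at most $e$, and it cannot decrease when $I$ shrinks. After shrinking $J$, we may assume that the dimension has the same value $\nu$ for all $I\subseteq J$.

Let the rows of $P$ be a basis of $\Lambda(J)$. Then $(z,P)$ solves $S_\nu$. After shrinking $J$ again, it solves one of the chosen cells $C'$, with base $M'$. If $C'$ has freedom less than $k$, the inductive hypothesis gives a variant of $(z,P)$, and its $z$-component is the variant we need.

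Suppose that $C'$ has freedom $k$. The map $C'\to M'\times\mathbb R^k$ that keeps the state and $u$ is a continuous injection between manifolds of the same dimension. Its image $O$ is therefore open. At every point of $O$, the velocity given by (8) is tangent to $M'$, and $P\,\partial_uf=0$.

Write $J=[t_0,t_1]$, and let $\delta:J\to\mathbb R^k$ be continuous and small in the supremum norm. By continuous dependence, the control $u+\delta$ produces a curve in $M'$ from the same initial point, and the curve together with its control stays in $O$. This curve satisfies (8). Its matrix component solves a linear equation, so it keeps rank $\nu$.

Let $E(\delta)\in\mathbb R^e$ be the value of $y$ on this curve at time $t_1$. The map $E$ is $C^1$. For every solution $p$ of $\dot p=-p\,\partial_yf$ along the perturbed curve, the variational equation gives
$$p(t_1)\,E'(\delta)\eta=\int_Jp\,\partial_uf\;\eta\,dt. \tag{9}$$
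Applying (9) to the rows of the perturbed matrix shows that
$$\operatorname{rank}E'(\delta)\le e-\nu\quad\text{for all small }\delta. \tag{10}$$

Let $t_*$ be the midpoint of $J$, and consider the variations $\eta$ with compact support in $(t_*,t_1)$. By (9), the annihilator of their images under $E'(0)$ is isomorphic to $\Lambda([t_*,t_1])$, which has dimension $\nu$. So there are such variations $\eta_1,\dots,\eta_{e-\nu}$ with independent images. Choose a linear map $\Pi:\mathbb R^e\to\mathbb R^{e-\nu}$ that is injective on the span of these images.

By the implicit function theorem, there are $C^1$ functions $\theta_j(\delta)$ on a small ball, vanishing at $0$, such that
$$\Gamma(\delta)=E\Big(\delta+\sum_j\theta_j(\delta)\eta_j\Big)\qquad\text{satisfies}\qquad\Pi\,\Gamma(\delta)=\Pi\,E(0).$$
Near $0$ the map $\Pi E'$ is onto. By (10), $\Pi$ is then injective on the image of $E'$. Since $\Pi\Gamma'=0$, we get $\Gamma'=0$. Hence $\Gamma(\delta)=E(0)$ for all small $\delta$.

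As $u$ is continuous, there is an arbitrarily small $\delta$, with compact support in $(t_0,t_*)$, that makes $u+\delta$ constant on an open subinterval of $(t_0,t_*)$. The control $u+\delta+\sum_j\theta_j(\delta)\eta_j$ agrees with $u$ near $t_0$ and $t_1$, and it leads to the same endpoint. By uniqueness of solutions it gives a variant of $z$. The first coordinate of this variant solves $Q_0$, and hence $Q$, where the control is constant. ∎

For automata, the lemma takes the following form.

**Theorem 3.** *For every hybrid automaton and visible variable $x$ there is a nonzero polynomial $Q$ with the following property. Let $\alpha$ be an accepted trace, and $I$ an interval of positive length in the domain of one of its trajectories. Then some accepted trace differs from $\alpha$ only inside $I$, and in this trace $x$ solves $Q$ on an open subinterval of $I$.*

*Proof.* Let $Q$ be the product of polynomials that tame the flow constraints of the locations, with $x$ as first coordinate. In an accepting run on $\alpha$, replace the piece over a compact subinterval of $I$ by the variant from Lemma 6. The states at the jumps do not change, so the result is an accepting run. ∎

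### 7.3 Delays and single signals

The first consequence is that Corollary 3 needs its positive tolerance.

**Corollary 5.** *No hybrid automaton accepts, among the divergent traces over $\{x,y\}$, exactly those with $y(t+1)=x(t)$ for all $t\ge0$.*

*Proof.* Suppose one does, and take $Q$ from Theorem 3. Choose a polynomial $p(t)$ such that $Q(p(0),p'(0),\dots)\ne0$. Then $p$ solves $Q$ on no interval. A trace with unit durations, $x(t)=p(t)$ and $y(t)=p(t-1)$ is accepted. By Theorem 3, so is a trace that differs from it only in the first trajectory and has $x(t)\ne p(t)$ for some $t\in(0,1)$. In that trace $y(t+1)=p(t)\neq x(t)$. ∎

The second consequence is that, for a single signal, Theorem 3 is the only obstruction.

**Theorem 4.** *Let $\alpha$ be a trace over one variable $x$. The property $\{\alpha\}$ is recognizable, with real coefficients allowed, if and only if there is a nonzero polynomial $Q$ that every trajectory of $\alpha$ solves on a dense open subset of its domain.*

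*Proof.* Necessity follows by applying Theorem 3 to every interval.

For sufficiency, let $Q$ involve derivatives up to order $k$. Let $\mathcal Q$ be the finite set of its nonzero iterated partial derivatives, including $Q$ itself. After removing isolated zeros, we obtain for each trajectory $\tau_i$ a dense open set $U_i\subseteq(0,d_i)$ with two properties. On $U_i$, the trajectory $\tau_i$ solves $Q$. On each component of $U_i$, every $R(\tau_i,\dots,\tau_i^{(k)})$ with $R\in\mathcal Q$ has constant sign.

Extend $\tau_i$ by a variable $\mu\ge0$ that is positive exactly on $U_i$, and by variables $y_\nu=\mu\tau_i^{(\nu)}$ for $\nu\le k$, equal to $0$ outside $U_i$. These functions are $C^1$ if $\mu$ is a sum of sufficiently small smooth bumps with compact supports in $U_i$. The extended trace $\beta$ respects
$$y_0=\mu x,\qquad\mu\dot y_\nu-\dot\mu y_\nu=\mu y_{\nu+1}\quad(\nu<k). \tag{11}$$

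Let $G$ consist of $\mu$, the polynomials $\mu^{\deg R}R(y/\mu)$ for $R\in\mathcal Q$, and $x$. We build one script that $\beta$ follows. For all members of $G$ except $x$, take the tubes from the proof of Theorem 1, which fix the durations and the signs.

For $x$, choose in each component of $U_i$ a sequence of disjoint intervals that converges to a point of that component. In each of these intervals choose a point $t^*$, and boxes with disjoint intervals, fitted by $\tau_i$, whose rectangles shrink to $(t^*,\tau_i(t^*))$. Together these boxes form a tube that fixes every value $x(t^*)$.

Apply Lemma 4 to this script, add (11) to the flow constraint, and hide $\mu$ and the $y_\nu$. The resulting automaton accepts $\alpha$.

In any of its runs, $\mu>0$ exactly on $U_i$. There (11) gives $y_\nu/\mu=x^{(\nu)}$, so each $R\in\mathcal Q$ has the same sign along $x$ as along $\tau_i$. Fix a component of $U_i$, and take $R\in\mathcal Q$ of least degree that vanishes on it. This $R$ is not constant. Its partial derivative with respect to the highest derivative of $x$ occurring in it lies in $\mathcal Q$ and has smaller degree, so it vanishes nowhere on the component.

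By the implicit function theorem, $x$ is locally constant or locally solves an explicit real-analytic differential equation. Hence $x$ is real-analytic on the component. It agrees with $\tau_i$ at the points $t^*$, which accumulate inside the component, and so it agrees with $\tau_i$ on the whole component. By density and continuity, $x=\tau_i$. ∎

## 8 Conclusion

For polynomial hybrid automata with hidden variables and $C^1$ trajectories, we have shown that the recognizable observational properties are exactly the analytic ones. Negation and punctual timing are no obstacle over finitely variable traces. Two other obstacles remain: temporal formulas over arbitrary signals can define sets that are not analytic, and a real-valued signal cannot be stored exactly.

Our automata rely on exact arithmetic and perform infinitely many tests within one flow. They establish what can be expressed, and are not intended as input to numerical tools. We leave open the characterization of all recognizable properties that are not observational, and the extension of Theorem 3 to absolutely continuous runs. It also remains open whether one can decide if the models of a given dense-time formula form an analytic set.
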